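\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vecop}{vec}
\newcommand{\pto}{\overset{p}{\to}}

\begin{document}

\title{A Short Consistency Proof for the Multivariate Spatiotemporal ARCH Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof that the quasi-maximum-likelihood (QML) estimator of Otto's multivariate spatiotemporal ARCH model is consistent. One inequality, applied twice, separates the two most recent innovations from the residual and bounds the likelihood ratio directly. Neither a law of large numbers for quadratic forms of the observed process nor an equicontinuity argument is needed. The original statement requires a correction: under its assumptions the parameters need not be identified, and consistency can fail if stability is not uniform in the number of locations. We give an example of each failure and prove consistency for every uniquely identified, uniformly stable model. For the usual contiguity matrices, we derive both properties from the original assumptions, provided that the temporal coefficient matrix has corank at most one or the spatial coefficient matrix is symmetric.
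\end{abstract}

\noindent{\it Keywords:} Conditional heteroscedasticity, consistency, identification, QML estimator, spatial dynamic panel data

\section{Introduction}

In spatiotemporal volatility models, neighbouring locations interact within the same period, and each location also depends on its own past. The likelihood therefore involves quadratic forms of data that are dependent in both directions. Controlling these forms is usually the main work in a proof of consistency.

In this paper, we show that this work can be avoided for the vec-spARCH model of \cite{Otto22}.\footnote{Numbering and comments refer to the arXiv version of April 2022. We have not compared it with the journal version, \cite{Otto24}.} Theorem~1 of that paper asserts that the parameters are uniquely identified and that the QML estimator is consistent. Its proof follows \cite{Yu08} and \cite{Yang17}. It expands the residual sum of squares into ten terms, treats them with a law of large numbers for quadratic forms of the process (Lemma~2 there, stated without proof), and then verifies equicontinuity of the expected likelihood. Such laws of large numbers, obtained from an infinite moving-average expansion, remain the tool in recent work such as \cite{Wang26}. For related multivariate panels, see \cite{Yang19}.

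Our starting point is that a \emph{lower} bound on the residual sum of squares suffices. The residual consists of a term in the current innovation and a term determined by the past. The square of the second term is nonnegative, so we keep it and never ask for its limit. The cross term is small because, in each period, it involves only a fixed number of directions of the innovation, whatever the parameter. Applying this observation twice gives the theorem. The complete argument is Lemma~\ref{lem} and the proof following it. It uses only the Cauchy--Schwarz and Markov inequalities and the weak law for independent variables.

The general devices are borrowed. Comparing the criterion at the estimator and at the true value is the basic inequality of M-estimation (\citealt{Geer00}), and \cite{Higgins23} use direct likelihood bounds for spatial panels with factor errors. Bounding a cross term by the regressors' own sum of squares is familiar from stochastic regression (\citealt{Lai82}). Our contribution is the two-step bound for this model, together with the resulting correction of the theorem.

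A correction is unavoidable, because the theorem is false as printed. Two different parameters can satisfy all its assumptions and generate the same distribution. Moreover, even an identified parameter can be estimated inconsistently if stability is required only for each number of locations separately. We prove consistency whenever the identification claim is true and stability is uniform, and we verify both properties in the standard cases. For the spatial and temporal coefficients, we also obtain consistency without uniform stability.

Section~\ref{sec:model} sets out the model, the assumptions and the results. Section~\ref{sec:examples} contains the two counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Multivariate Spatiotemporal ARCH Model}\label{sec:model}

We observe a fixed number $p$ of variables at $n$ locations and times $t=0,\dots,T$, and put $N=np$. Constants $c,C>0$ do not depend on $n$, $T$ or the candidate parameter. The spectral norm is $\|\cdot\|$. For a vector or matrix $M$ with $m$ rows, let $|M|^2=\tr(M'M)/m$. Then $|ML|$ is at most $\|M\|\,|L|$ and at most $|M|\,\|L\|$ for square $M$. For sequences in $\mathbb R^N$, write
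\[
\langle v_t,w_t\rangle_T=\frac1{NT}\sum_{t=1}^T v_t'w_t,\qquad
|v_t|_T^2=\langle v_t,v_t\rangle_T,\qquad
\bar v=\frac1T\sum_{t=1}^T v_t ,
\]
and note that $|\bar v|\le|v_t|_T$.

\subsection{Model specification}

The $n\times p$ matrix of observations satisfies
\[
Y_t=H_t^{1/2}\circ\Xi_t,\qquad
\ln H_t=A+W\ln Y_t^{(2)}\,\Psi+\ln Y_{t-1}^{(2)}\,\Pi ,
\]
where the product $\circ$, roots, squares and logarithms act entrywise. Here $\Xi_t$ contains the disturbances, $W$ is a known $n\times n$ weight matrix, and $\Psi$ and $\Pi$ are $p\times p$. Put
\begin{gather*}
x_t=\vecop\ln Y_t^{(2)},\qquad u_t=\vecop\bigl(\ln\Xi_t^{(2)}-E\ln\Xi_t^{(2)}\bigr),\\
a=\vecop\bigl(A+E\ln\Xi_t^{(2)}\bigr),\qquad S=I-\Psi'\otimes W,\qquad P=\Pi'\otimes I .
\end{gather*}
The parameter is $\vartheta=(a,\Psi,\Pi)$, and the subscript $0$ marks true values. The model becomes
\begin{equation}\label{eq:model}
S_0x_t=a_0+P_0x_{t-1}+u_t .
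\end{equation}
As in \cite{Otto22}, the variance $\sigma_u^2>0$ of the entries of $u_t$ is known. Dividing $x_t$, $a$ and $u_t$ by $\sigma_u$, we take it to be one. Up to an additive constant, the Gaussian log-likelihood is then a negative multiple of
\[
\ell(\vartheta)=|e_t|_T^2-\frac1N\ln\det(S'S),\qquad e_t=Sx_t-a-Px_{t-1}.
\]
The QML estimator $\hat\vartheta$ is any measurable minimiser of $\ell$ over the parameter space $\Theta$.

\subsection{Assumptions and parameter space}

We use the five assumptions of \cite{Otto22} in the following form, which makes the dependence on $n$ explicit.

\begin{assumption}\label{a1}
Almost surely, no entry of $\Xi_t$ is zero.
\end{assumption}

\begin{assumption}\label{a2}
The vectors $u_t$, $t\in\mathbb Z$, are i.i.d.\ with mean zero and covariance matrix $I$. The squares of their entries are uniformly integrable over all coordinates and all $n$.
\end{assumption}

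Uniform integrability replaces the original moment condition on fourfold products, which we read as the usual uniform bound on a moment of order above four. A bound on any moment of order above two is enough here, and so is a finite variance if all entries have one fixed distribution. The entries of $u_t$ need not be independent.

\begin{assumption}\label{a3}
The space $\Theta$ is a product of compact sets for $a$, $\Psi$ and $\Pi$, on which $|a|\le C$. The last two sets and $(\Psi_0,\Pi_0)$ do not depend on $n$. The point $\vartheta_0$ is interior, and $S^{-1}P$ has spectral radius below one at every interior point.
\end{assumption}

We never use that $a_0$ is interior. Hence, intercepts restricted to be constant across space are covered too.

\begin{assumption}\label{a4}
The matrix $S$ is invertible throughout $\Theta$. The absolute row and column sums of $W$ and $S^{-1}$ are at most $C$.
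\end{assumption}

\begin{assumption}\label{a5}
We have $T\to\infty$, and $n=n(T)$ is nondecreasing.
\end{assumption}

Thus, $\|W\|+\|S_0^{-1}\|\le C$, and either $n\to\infty$ or $n$ is eventually constant. As in the original paper, the process is the stationary solution of \eqref{eq:model}. With $B=S_0^{-1}P_0$, it is
\begin{equation}\label{eq:ma}
x_t=\mu+\sum_{h\ge0}B^hS_0^{-1}u_{t-h},\qquad \mu=\sum_{h\ge0}B^hS_0^{-1}a_0 .
\end{equation}
We call it \emph{uniformly stable} if $\sum_{h\ge0}\|B^h\|\le C$, which implies $|\mu|\le C$. A condition of this type is Assumption~6 of \cite{Yu08}. For the usual weights it is no additional restriction.

\begin{proposition}\label{prop:stab}
Under Assumptions \ref{a1}--\ref{a5}, the process is uniformly stable if $n$ is bounded, or if $W=V\Lambda V^{-1}$ with $\Lambda$ diagonal and $\|V\|\,\|V^{-1}\|\le C$.
\end{proposition}

\subsection{Consistency of the QML estimator}

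Identification and consistency both follow from one decomposition. Let
\[
R=SS_0^{-1},\qquad D=(RP_0-P)S_0^{-1}.
\]
Substituting \eqref{eq:model} into the residual, first for $x_t$ and then for $x_{t-1}$, gives
\begin{align}
e_t&=Ru_t+w_t, & w_t&=Ra_0-a+DS_0x_{t-1},\label{eq:step1}\\
w_t&=Du_{t-1}+r_t, & r_t&=(R+D)a_0-a+DP_0x_{t-2}.\label{eq:step2}
\end{align}
Since $u_t$, $u_{t-1}$ and $x_{t-2}$ are independent,
\begin{equation}\label{eq:Delta}
\Delta(\vartheta):=E\ell(\vartheta)-E\ell(\vartheta_0)=\kappa(\Psi,\Pi)+E|r_t|^2,
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa(\Psi,\Pi)=\Bigl[\,|R|^2-1-\frac1N\ln\det(R'R)\Bigr]+|D|^2 .
\end{equation}
The bracket is the average of $\lambda-1-\ln\lambda\ge0$ over the eigenvalues $\lambda$ of $R'R$. Therefore $\Delta\ge0$, with equality exactly when $R$ is orthogonal, $P=RP_0$ and $a=Ra_0$. The original identification argument overlooks orthogonal matrices other than $I$. The same rotation problem is well known for structural vector autoregressions (\citealt{Rubio10}).

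The dimension of $a$ may grow, and the original statement does not specify a distance. We use
\[
d(\vartheta,\vartheta_0)=|a-a_0|+\|\Psi-\Psi_0\|+\|\Pi-\Pi_0\| .
\]
This gives ordinary convergence if $n$ is bounded or the intercepts are constant across space. In general the intercept error has to be normalised: even with $\Psi_0$ and $\Pi_0$ known, the unrestricted estimator has error $\bar u$, and $E\,\bar u'\bar u=N/T$.

We call $\vartheta_0$ \emph{uniquely identified} if the optimum of the normalised expected likelihood remains unique in the limit, that is,
\[
\liminf_{T\to\infty}\ \inf\{\Delta(\vartheta):\vartheta\in\Theta,\ d(\vartheta,\vartheta_0)\ge\epsilon\}>0\quad\text{for all }\epsilon>0 .
\]
For bounded $n$, this says only that $\vartheta_0$ is the sole zero of $\Delta$. The next result gives conditions that are easy to check.

\begin{proposition}\label{prop:id}
Let Assumptions \ref{a1}--\ref{a5} hold, and let $W$ have nonnegative entries, zero diagonal and $|W|\ge c$. Suppose that at least one of the following holds:
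\[
\text{(i) }\rank\Pi_0\ge p-1,\qquad\text{(ii) }\Psi_0=\Psi_0',\qquad\text{(iii) }|W-W'|\ge c .
\]
Then, for every $\epsilon>0$,
\begin{equation}\label{eq:sep}
\liminf_{T\to\infty}\ \inf\{\kappa(\Psi,\Pi):\vartheta\in\Theta,\ \|\Psi-\Psi_0\|+\|\Pi-\Pi_0\|\ge\epsilon\}>0 .
\end{equation}
If also $|\mu|\le C$, then $\vartheta_0$ is uniquely identified.
\end{proposition}

Condition (iii) is related to the linear independence of $I$, $W$, $W'$ and $W'W$, which \citet[Proposition~2]{Nishii26} use for multivariate spatial errors. See \cite{Martellosio22} for identification from moments in the univariate case. The main theorem does not depend on either proposition.

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a5} hold.
\begin{enumerate}
\item[(a)] We have $\kappa(\hat\Psi,\hat\Pi)\pto0$. Hence, $(\hat\Psi,\hat\Pi)\pto(\Psi_0,\Pi_0)$ whenever \eqref{eq:sep} holds.
\item[(b)] If the process is uniformly stable, then $\Delta(\hat\vartheta)\pto0$. Hence, in this case, $d(\hat\vartheta,\vartheta_0)\pto0$ whenever $\vartheta_0$ is uniquely identified.
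\end{enumerate}
\end{theorem}

The relative growth of $n$ and $T$ is unrestricted. Together, the three results give both assertions of the original theorem for standard weights.

\begin{corollary}\label{cor}
Let $W$ be the adjacency matrix, row-standardised or not, of a simple undirected graph with degrees between $1$ and $C$. Let $\rank\Pi_0\ge p-1$ or $\Psi_0=\Psi_0'$. Under Assumptions \ref{a1}--\ref{a5}, $\vartheta_0$ is uniquely identified and $d(\hat\vartheta,\vartheta_0)\pto0$.
\end{corollary}

The condition on the coefficients is void for $p=1$. The weights and coefficients of all three simulation designs in \cite{Otto22} are of this form.

Individual intercepts can also be recovered. If the space for $a$ is a product of intervals, then $\hat a$ is the coordinatewise projection onto it of
\[
a_0+\bar u+\frac1T\sum_{t=1}^T\bigl[(\hat S-S_0)x_t-(\hat P-P_0)x_{t-1}\bigr].
\]
Since $W$ has bounded absolute row sums, each coordinate of $\hat a$ is consistent once $(\hat\Psi,\hat\Pi)$ is consistent and the entries of $x_t$ have uniformly bounded first absolute moments.

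\section{Two Counterexamples}\label{sec:examples}

We now show that neither hypothesis of Theorem~\ref{thm}(b) can be dropped. The examples play no part in the proof. In both, the entries of $\Xi_t$ are independent copies of $\zeta\exp(g/2-1/4)$, where $g$ is standard normal and $\zeta$ is an independent fair sign. They have mean zero and variance one, and $u_t$ is standard normal. We take $a_0=0$ and the intercept space $\{|a|\le1\}$.

\subsection{Uniform stability without identification}

Let $p=2$ and place $n\ge3$ locations on a circle, with weight $1/2$ on each neighbour. Let the entries of $\Psi$ range over $[-1/3,1/3]$ and those of $\Pi$ over $[-1/10,1/10]$. The absolute row and column sums of $S^{-1}$ are at most $3$, and $\|S^{-1}P\|\le3/5$. So all assumptions hold, with uniform stability, for both of the choices
\[
\Pi_0=0,\qquad\Psi_0=\pm\frac14\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
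\]
As $W$ is symmetric and $\Psi_0$ is skew-symmetric, $S_0'S_0=I+(I_2\otimes W^2)/16$ for either sign. The $x_t$ are i.i.d.\ centred normal with covariance $(S_0'S_0)^{-1}$, and they are independent of the signs of the observations. Thus the data have the same distribution under the two parameters, and no estimator is consistent at both.

\subsection{Identification without uniform stability}

Let $p=1$ and arrange $n=km$ locations in $m$ separate chains of length $k\ge2$. Each location puts weight one on its predecessor, if it has one. Take $\Psi_0=\Pi_0=1/2$ and $\Psi,\Pi\in[1/4,3/4]$. Then $\det S=1$, the row and column sums of $S^{-1}$ are at most $4$, and the only eigenvalue of $S^{-1}P$ is $\Pi$. All assumptions hold. Since $\mu=0$, Proposition~\ref{prop:id} shows that $\vartheta_0$ is uniquely identified.

At the $j$th location of a chain, the spectral density with respect to $d\omega/2\pi$ is
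\[
\sum_{h=0}^{j-1}4^{-h}\bigl(\tfrac54-\cos\omega\bigr)^{-h-1}\ \uparrow\ \frac1{1-\cos\omega}\qquad(j\to\infty).
\]
So the variance diverges with $j$, while one-period increments have variance at most $2$. Put $y_t=Wx_t$ and $z_t=x_{t-1}$, so that $y_t-z_t=2(x_t-x_{t-1}-u_t)$. A tilde denotes subtraction of the time average.

Fix $T\ge2$, and let first $m\to\infty$ and then $k\to\infty$. The chains are i.i.d., so the first limit replaces each normalised inner product by its expectation. We obtain the following in probability.
\begin{enumerate}
\item The norms $|\tilde y_t|_T$, $|\tilde z_t|_T$, $|\bar y-\bar z|$ and $|\bar u|$ stay bounded, while $|\bar z|\to\infty$.
\item We have $|\tilde y_t|_T^2-|\tilde z_t|_T^2\to0$. Indeed, by stationarity the expectations differ only by the contribution of the last location in each chain, which is $O(1/k)$.
\item We have $\langle\tilde y_t+\tilde z_t,u_t\rangle_T\to-T^{-2}\sum_{1\le s<t\le T}2^{s+1-t}<0$. The term $\tilde y_t$ contributes nothing, because a location's errors are independent of its predecessor. The term $\tilde z_t$ produces the bias of \cite{Nickell81}.
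\end{enumerate}
At an interior minimiser, with $\alpha=\hat\Psi-\frac12$ and $\gamma=\hat\Pi-\frac12$, the normal equations give $\hat a=\bar u-\alpha(\bar y-\bar z)-(\alpha+\gamma)\bar z$ and
\[
\langle\tilde y_t+\tilde z_t,u_t\rangle_T
=\frac{\alpha+\gamma}2\,|\tilde y_t+\tilde z_t|_T^2+\frac{\alpha-\gamma}2\bigl(|\tilde y_t|_T^2-|\tilde z_t|_T^2\bigr).
\]
Since $|\hat a|\le1$, the first fact forces $\alpha+\gamma\to0$. By the first two facts the right-hand side then tends to zero, contrary to the third. Hence, the probability of an interior minimiser tends to zero.

For each $T$, choose $k$ and $m$ so that this probability is below $1/T$ and $n(T)$ is strictly increasing. Every boundary point of $\Theta$ has distance at least $1/4$ from $\vartheta_0$, so $\hat\vartheta$ is inconsistent. By Theorem~\ref{thm}(a), it is the intercept that fails.

\section{Summary and Conclusion}\label{sec:conclusion}

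We have derived the consistency of the QML estimator in the vec-spARCH model from a lower bound on the residual sum of squares. The same decomposition shows when the parameters are identified. The original statement needs two qualifications, unique identification and uniform stability, and both hold in the setting of Corollary~\ref{cor}.

We have not treated weak identification, where the normalised likelihood becomes flat in some direction as $n$ grows. This case, like asymptotic normality, calls for rates of convergence.

\appendix
\section*{Appendix}
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Choose $\rho\in(0,1)$, independent of $n$, such that $\Pi_0/\rho$ is still interior. By Assumption~\ref{a3}, the spectral radius of $B$ is below $\rho$. This settles the case of bounded $n$.

In the other case, conjugation by $I\otimes V$ and a permutation makes $B$ block diagonal. The blocks are $p\times p$, with norm at most $C$ and spectral radius below $\rho$. Write the Schur form of a block as a diagonal plus a strictly triangular matrix, and expand its $h$th power. Products with $p$ or more strictly triangular factors vanish. Thus $\|B^h\|\le C(h+1)^{p-1}\rho^h$, which is summable.
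\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Suppose that $\kappa(\Psi_T,\Pi_T)\to0$ and $(\Psi_T,\Pi_T)\to(\Psi,\Pi)$ along a subsequence. By compactness, \eqref{eq:sep} follows if the limit must be $(\Psi_0,\Pi_0)$.

On $(0,C]$ we have $\lambda-1-\ln\lambda\ge c(\lambda-1)^2$. So $|R'R-I|\to0$ and $|D|\to0$ by \eqref{eq:kappa}. Consequently, both
\[
S'S-S_0'S_0=S_0'(R'R-I)S_0\quad\text{and}\quad S'P-S_0'P_0=S_0'(R'R-I)P_0-S'DS_0
\]
tend to zero in $|\cdot|$. The left-hand sides are Lipschitz in the coefficients, uniformly in $n$, so they also tend to zero when evaluated at the limit $(\Psi,\Pi)$. With $F=(f_{ij})=\Psi-\Psi_0$, they are then
\begin{gather*}
(\Psi\Psi'-\Psi_0\Psi_0')\otimes W'W-F\otimes W'-F'\otimes W,\\
(\Pi-\Pi_0)'\otimes I-(\Psi\Pi'-\Psi_0\Pi_0')\otimes W' .
\end{gather*}
Each $n\times n$ block $G$ satisfies $|G|\to0$, and hence $\tr(G)/n\to0$. Since $\tr W=0$ and $|W|\ge c$, taking traces gives $\Psi\Psi'=\Psi_0\Psi_0'$ and $\Pi=\Pi_0$. The remaining terms give
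\[
F\Pi_0'=0,\qquad |f_{ij}W'+f_{ji}W|\to0\quad\text{for all }i,j.
\]
Add the last matrix to its transpose. As $|W+W'|\ge|W|\ge c$ for nonnegative $W$, we obtain $F'=-F$.

In case (i), $F$ has rank at most one, and a skew-symmetric matrix has even rank. In case (ii), $0=\tr(\Psi\Psi'-\Psi_0\Psi_0')=\tr(FF')$. In case (iii), we use $|f_{ij}|\,|W-W'|\to0$. In each case $F=0$, which proves \eqref{eq:sep}.

Finally, $Er_t=Ee_t=(S-P)\mu-a$ and $a_0=(S_0-P_0)\mu$. By \eqref{eq:Delta},
\[
|a-a_0|\le\Delta(\vartheta)^{1/2}+C|\mu|\bigl(\|\Psi-\Psi_0\|+\|\Pi-\Pi_0\|\bigr).
\]
Together with $\kappa\le\Delta$ and \eqref{eq:sep}, this gives unique identification if $|\mu|\le C$.
\end{proof}

From here on, $o_p(1)$ is uniform in $\vartheta\in\Theta$. Let $\beta_1,\dots,\beta_q$, with $q=2p^2+1$, be the number $1$ and the entries of $\Psi$ and $\Pi$. Call an $N\times N$ matrix $M(\vartheta)$ \emph{affine} if $M=\sum_j\beta_jM_j$, where the $M_j$ are nonrandom, free of $\vartheta$, and satisfy $\|M_j\|\le C$. The matrices $R$, $D$, $DS_0$ and $DP_0$ are affine.

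\begin{lemma}\label{lem}
Let Assumptions \ref{a1}--\ref{a5} hold. Let $M$ and $L$ be affine, and let $v_t=b+Lx_{t-1}$, where $b=b(\vartheta)$ is nonrandom and $|b|\le C$. Then $|Mu_t|_T^2=|M|^2+o_p(1)$, and
\[
|Mu_t+v_t|_T^2\ \ge\ |M|^2+\tfrac12|v_t|_T^2-o_p(1).
\]
By stationarity, the same holds with $(u_{t-1},x_{t-2})$ in place of $(u_t,x_{t-1})$.
\end{lemma}

\begin{proof}
For fixed $i,j$, the variables $\xi_t=u_t'M_i'M_ju_t/N$ are i.i.d.\ with mean $\tr(M_i'M_j)/N$. They are uniformly integrable, because $|\xi_t|\le C|u_t|^2$ and $|u_t|^2$ is an average of uniformly integrable variables. Truncation at $K$ gives
\[
E|\bar\xi-E\xi_1|\le K/\sqrt T+2E\bigl(|\xi_1|\,1\{|\xi_1|>K\}\bigr).
\]
Let $T\to\infty$ and then $K\to\infty$. Summing over $i,j$ with the bounded weights $\beta_i\beta_j$ proves the first claim.

Since $2\eta s\le2\eta^2+s^2/2$, the second claim follows by expanding the square, once we have
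\begin{equation}\label{eq:cross}
|\langle Mu_t,v_t\rangle_T|\le o_p(1)\,(1+|v_t|_T).
\end{equation}
The contribution of $b$ is at most $C|\bar u|$, and $E|\bar u|^2=1/T$. It remains to treat $Lx_{t-1}$.

Suppose that $n\to\infty$. Let $u_t^*$ be the orthogonal projection of $u_t$ onto the span of the $q^2$ vectors $M_i'L_jx_{t-1}$. This space does not depend on $\vartheta$, and it contains $M'Lx_{t-1}$ for every $\vartheta$. It is independent of $u_t$, whose covariance is $I$, so $E|u_t^*|_T^2\le q^2/N\to0$. Now \eqref{eq:cross} follows from
\[
|\langle Mu_t,Lx_{t-1}\rangle_T|=|\langle u_t^*,M'(v_t-b)\rangle_T|\le C\,|u_t^*|_T\,(1+|v_t|_T).
\]

Otherwise $n$ is eventually constant. Then each $\langle M_iu_t,L_jx_{t-1}\rangle_T$ is an average of $T$ uncorrelated centred variables with a fixed finite variance. It tends to zero in probability, and summing over $i,j$ again gives \eqref{eq:cross}.
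\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Apply Lemma~\ref{lem} to \eqref{eq:step1} and then to \eqref{eq:step2}:
\[
|e_t|_T^2\ \ge\ |R|^2+\tfrac12|w_t|_T^2-o_p(1)\ \ge\ |R|^2+\tfrac12|D|^2+\tfrac14|r_t|_T^2-o_p(1).
\]
At $\vartheta_0$ the residual is $u_t$, and $|u_t|_T^2=1+o_p(1)$. As the bracket in \eqref{eq:kappa} is nonnegative,
\[
\ell(\vartheta)-\ell(\vartheta_0)\ \ge\ \tfrac12\kappa(\Psi,\Pi)+\tfrac14|r_t|_T^2-o_p(1).
\]
At $\hat\vartheta$ the left-hand side is at most zero. Therefore
\begin{equation}\label{eq:key}
\kappa(\hat\Psi,\hat\Pi)+|r_t(\hat\vartheta)|_T^2\pto0 ,
\end{equation}
which proves (a).

For (b), equation \eqref{eq:ma} gives $r_t-Er_t=DP_0\sum_hB^hS_0^{-1}u_{t-2-h}$. The time average of each $u_{t-2-h}$ has expected norm at most $T^{-1/2}$. By uniform stability and the triangle inequality, $|\bar r-Er_t|=o_p(1)$. Since $|\bar r|\le|r_t|_T$,
\[
E|r_t|^2=|Er_t|^2+\sum_{h\ge0}|DP_0B^hS_0^{-1}|^2\le2|r_t|_T^2+C|D|^2+o_p(1).
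\]
By \eqref{eq:Delta}, $\Delta\le C(\kappa+|r_t|_T^2)+o_p(1)$ on $\Theta$. So \eqref{eq:key} gives $\Delta(\hat\vartheta)\pto0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
An adjacency matrix is symmetric. Its row-standardised version becomes symmetric after conjugation by the square root of the degree matrix, which has bounded condition number. So Proposition~\ref{prop:stab} gives uniform stability, and $|\mu|\le C$. Each row of $W$ has sum of squares at least $1/C$, so Proposition~\ref{prop:id} gives unique identification. Now apply Theorem~\ref{thm}(b).
\end{proof}

\end{document}
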